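# A Short Convergence Proof for the Lagging Anchor Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article gives an elementary proof of Dahl's theorem on the lagging anchor algorithm. In a zero-sum matrix game, if the algorithm starts closer to a fully mixed solution than the boundary is, then for small step sizes it stays in the interior and converges exponentially to a solution. The proof applies one inequality twice, to the state and to its velocity. It needs no differential equations or eigenvalues, and it gives an explicit step size. Dahl's local stability result follows in a few lines. Combined with Hoffman's error bound, the same idea gives exponential convergence for every matrix game and every starting point.

**Keywords:** two-player zero-sum game, lagging anchor, exponential convergence, Lyapunov function

## 1. Introduction

The aim of this article is to explain, with as little machinery as possible, why the lagging anchor algorithm converges. Two players who follow their payoff gradients in a zero-sum game tend to circle around a mixed solution. Dahl (2002) removed the circling by coupling each strategy to an *anchor*, a moving average of its own past.

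His main theorem (Proposition 4 of that paper) makes two claims: the iterates converge exponentially, and they never reach the boundary of the strategy set. The second claim is delicate. The starting point may lie anywhere in the largest open ball around the solution that fits in the strategy set, so there is almost no room for overshoot. A bound of the form $c\rho^k$ with an unspecified constant $c$ is therefore not enough. We obtain both claims from a single decreasing function.

Section 2 fixes the notation and reviews earlier proofs. Section 3 states the results and explains the idea, and Section 4 concludes. The proofs are in the Appendix. The proof of the main theorem consists of Lemma 1 and the argument directly after it.

## 2. Related work

### 2.1. Game theory

Let $M\in\mathbf R^{n\times m}$. Blue chooses $v$ in the probability simplex $V\subset\mathbf R^n$ to maximize $v^TMw$, and Red chooses $w$ in the simplex $W\subset\mathbf R^m$ to minimize it. We write $y=(v,w)$ and $Z=V\times W$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

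Let $U$ be the space of vectors whose two blocks each sum to zero, and let $P$ be the orthogonal projection onto $U$. The affine hull of $Z$ is a translate of $U$, and *interior* and *boundary* are meant relative to it. Interior points are also called *fully mixed*.

Fix $\eta>0$ and define the skew-symmetric matrix

$$F=\frac1\eta\begin{bmatrix}0&M\\-M^T&0\end{bmatrix}.$$

A point $y\in Z$ is a *solution* if neither player gains by deviating, that is, if

$$\langle Fy,\,q-y\rangle\le 0\quad\text{for all }q\in Z. \tag{1}$$

At an interior point, $q-y$ can have any direction in $U$. Hence an interior point $y$ is a solution exactly when $PFy=0$.

### 2.2. Earlier convergence proofs

The instability of simple learning rules near mixed solutions goes back to Crawford (1974). Dahl (2002) proves that anchors remove it in three stages:

1. He passes to a differential equation, along which the sum of the squared errors of strategy and anchor decreases.
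2. He uses the form of solutions of linear differential equations to upgrade convergence to exponential convergence.
3. He returns to discrete time through eigenvalues and an invariant subspace.

Avoidance of the boundary is argued for the differential equation, where the two errors have equal length. Its transfer to the iterates is not carried out.

The same dynamics appear in later work. You and Mallada (2020) and Gadjov and Pavel (2021) give short proofs of asymptotic convergence in continuous time, using the sum of squares and LaSalle's principle. Zheng, Loizou, You and Mallada (2024) prove exponential convergence of the discrete iteration for unconstrained bilinear games. Ding and Ushio (2019) treat a variant for games with two actions. Sanders, Galla and Shapiro (2011) study noise and survey the earlier stability analyses. We rely on their account for Dahl's later work, including Dahl (2005).

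None of these results, as far as we know, keeps the iterates interior for Dahl's full range of starting points. The location of the eigenvalues alone does not bound the overshoot, and monotonicity of the sum of squares alone loses a factor $\sqrt2$.

### 2.3. Sources of the method

The dissipation identity in Lemma 1 is a componentwise, discrete form of Dahl's equation (7). His remark on equal lengths suggested our choice of norm. Using squared velocity as a Lyapunov function is Krasovskii's idea (Krasovskii, 1963). Adding such terms to a weakly decreasing energy is standard in the theory of hypocoercivity (Villani, 2009; Achleitner, Arnold, & Mehrmann, 2022). Polyhedral error bounds, which we need only in Proposition 3, give exponential rates for other algorithms in Tseng (1995) and Wei, Lee, Zhang and Luo (2021).

## 3. The lagging anchor algorithm

Let $C$ be the nearest-point projection onto $Z$. It acts on the two players separately. With step size $\alpha$, anchor factor $\eta$ and $\beta=\alpha\eta$, Dahl's rule reads

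$$\begin{aligned}y^{k+1}&=C(y^k+\beta Fy^k)+\beta(\bar y^k-y^k),\\ \bar y^{k+1}&=\bar y^k+\beta(y^k-\bar y^k),\end{aligned} \tag{2}$$

where the anchor starts at $\bar y^0=y^0\in Z$. *Exponential convergence* means that the distance to the limit is at most $c\rho^k$ for some $c$ and some $\rho<1$.

### 3.1. Matrix games with a fully mixed solution

The following is Dahl's theorem with the step size made explicit. The solution need not be unique, and $M$ need not be square or of full rank.

**Proposition 1.** *Let $y^*$ be a fully mixed solution at distance $d$ from the boundary of $Z$, and suppose that $r=\|y^0-y^*\|<d$. If*

$$0<\alpha\le\frac{\eta\,(1-r/d)}{8\,(\|M\|+2\eta)^2},$$

*then all $y^k$ and $\bar y^k$ are interior points of $Z$, and both sequences converge exponentially to the same solution.*

Matching pennies shows that the step size must depend on $r$. There the first step rotates the error and stretches it by the factor $\sqrt{1+4\alpha^2}$, unless the boundary intervenes. For any fixed $\alpha$, some starting point with $r<d$ therefore reaches the boundary at once.

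The proof rests on two observations. First, we measure a state by the *larger* of its two errors, that of the strategy and that of the anchor. The coupling averages the two squared errors and subtracts a multiple of the squared gap between strategy and anchor. To first order in $\beta$, the larger error thus cannot grow, and no factor $\sqrt2$ is lost.

Second, the velocity obeys the same linear recursion as the state, so it satisfies the same inequality. The gap of the state and the gap of the velocity together bound the whole velocity. Adding the two inequalities therefore gives a decrease that absorbs the terms of order $\beta^2$.

### 3.2. A stability result

For nonlinear strategy representations, let $V,W\subset\mathbf R^l$ be closed convex parameter sets and let $E(v,w)$ be the payoff. The algorithm is (2) with $Fy$ replaced by $\eta^{-1}(\nabla_vE,-\nabla_wE)$. The next statement is Proposition 5 of Dahl (2002).

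**Proposition 2.** *Let $E$ be twice continuously differentiable near an interior point $y^*$ of $V\times W$. Suppose that at $y^*$ we have $\nabla E=0$ and $\nabla^2_{vv}E=\nabla^2_{ww}E=0$, and that $\nabla^2_{vw}E$ is invertible. Then, for all sufficiently small $\alpha>0$, the fixed point $(y^*,y^*)$ is asymptotically stable, with exponential convergence.*

### 3.3. General matrix games

Dahl observed exponential convergence on random matrix games, but left the general case unproved. The argument of Section 3.1 extends to it. Because the anchor term is added after the projection, rule (2) does not by itself force the iterates to lie in $Z$. We read it as a recursion on $\mathbf R^{n+m}\times\mathbf R^{n+m}$.

**Proposition 3.** *For every $M$ and every $\eta>0$ there is an $\alpha_0>0$ with the following property. For $0<\alpha\le\alpha_0$ and any starting point, the sequences $y^k$ and $\bar y^k$ given by (2) converge exponentially to the same solution.*

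We know of no earlier proof of this statement. It is not used in proving Propositions 1 and 2.

## 4. Conclusion

Dahl's theorem follows from expanding a square and using the result twice. The argument stays in discrete time, and one function controls both the overshoot and the rate of convergence. The method also survives active projections, which gives convergence for all matrix games. We have not optimized the constants, and we have not treated sampled gradients.

## Appendix

For a pair $x=(z,a)$ of vectors, define the norm and the gap

$$|x|=\max(\|z\|,\|a\|),\qquad g(x)=\|z-a\|.$$

**Lemma 1.** *Let $S$ be a skew-symmetric operator on a Euclidean space. Let $K\ge\|S\|+2$, $0<\varepsilon\le K^{-2}$ and $0<\beta\le\varepsilon/8$. Define*

$$B(z,a)=(Sz+a-z,\;z-a),\qquad T=I+\beta B,\qquad H(x)=|x|^2+\varepsilon|Bx|^2.$$

*Then $H(Tx)\le H(x)-\tfrac14\beta\varepsilon|Bx|^2$ for all $x$.*

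**Proof:** Write $x=(z,a)$ and $Bx=(z',a')$. Since $\langle z,Sz\rangle=0$, we have $2\langle z,z'\rangle=\|a\|^2-\|z\|^2-g(x)^2$, so

$$\|z+\beta z'\|^2=(1-\beta)\|z\|^2+\beta\|a\|^2-\beta g(x)^2+\beta^2\|z'\|^2.$$

The same identity holds with $(z,z')$ and $(a,a')$ exchanged. Therefore

$$|Tx|^2\le|x|^2-\beta g(x)^2+\beta^2|Bx|^2. \tag{3}$$

Next, $\|a'\|=g(x)$ and $\|z'-a'\|=g(Bx)$. Hence $|Bx|\le g(x)+g(Bx)$, which gives

$$g(x)^2+g(Bx)^2\ge\tfrac12|Bx|^2. \tag{4}$$

Add (3) at $x$ to $\varepsilon$ times (3) at $Bx$. Using $BT=TB$, $\varepsilon\le1$, (4) and $|B^2x|\le K|Bx|$, we get

$$H(Tx)\le H(x)-\tfrac12\beta\varepsilon|Bx|^2+\beta^2(1+\varepsilon K^2)|Bx|^2 .$$

Finally, $\beta^2(1+\varepsilon K^2)\le2\beta^2\le\beta\varepsilon/4$. □

**Proof of Proposition 1:** The restriction $S$ of $PF$ to $U$ is skew-symmetric. Take $K=\|M\|/\eta+2$ and $\varepsilon=(1-r/d)/K^2$. The assumption on $\alpha$ says that $\beta\le\varepsilon/8$, so Lemma 1 applies. Put $z^0=y^0-y^*$ and $x^k=(z^k,a^k)=T^k(z^0,z^0)$.

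*The iterates stay in the interior.* Let $\theta=1+\varepsilon K^2$, so that $\theta r=d-(d-r)^2/d<d$. Lemma 1 and $\beta^2\le\varepsilon$ give

$$|x^k|^2\le H(x^k)\le H(x^0)\le\theta r^2,\qquad \|z^k+\beta Sz^k\|^2=\|z^k\|^2+\beta^2\|Sz^k\|^2\le\theta^2r^2.$$

Thus $y^*+z^k$, $y^*+a^k$ and $y^*+z^k+\beta Sz^k$ are interior points of $Z$. Since $PFy^*=0$, the third point is the projection of $(I+\beta F)(y^*+z^k)$ onto the affine hull $y^*+U$. As it lies in $Z$, it is also the projection onto $Z$. Induction in (2) now gives $(y^k,\bar y^k)=(y^*,y^*)+x^k$ for all $k$.

*The iterates converge.* By skew-symmetry, $U$ is the orthogonal sum of $\ker S$ and $R=S(U)$. Split $z^0=p+q$ accordingly. The map $T$ fixes $(p,p)$ and preserves $R\times R$. On $R\times R$ the map $B$ is injective, since $B(z,a)=0$ forces $a=z$ and $Sz=0$. Hence $|Bx|^2\ge cH(x)$ on this finite-dimensional space, for some $c\in(0,1]$. Lemma 1 yields

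$$|x^k-(p,p)|^2\le H\big(T^k(q,q)\big)\le(1-c\beta\varepsilon/4)^k\,H(q,q).$$

So $y^k$ and $\bar y^k$ converge exponentially to $y^*+p$. This point is interior because $\|p\|\le r<d$, and it is a solution because $PF(y^*+p)=Sp=0$. □

This completes the proof of the main theorem. The rest of the Appendix treats the two further results.

**Proof of Proposition 2:** Near $(y^*,y^*)$ the projection is inactive. The derivative of the update at that point is therefore the map $T$ of Lemma 1, with

$$S=\frac1\eta\begin{bmatrix}0&N\\-N^T&0\end{bmatrix},\qquad N=\nabla^2_{vw}E(y^*).$$

Take $K=\|S\|+2$, $\varepsilon=K^{-2}$ and $\beta\le\varepsilon/8$. Since $S$ is invertible, $B$ is injective, and Lemma 1 shows as above that $T$ is a strict contraction in the norm $\sqrt H$. The update sends an error $x$ to $Tx+o(|x|)$. On a sufficiently small $\sqrt H$-ball it thus shrinks the error by a fixed factor less than 1. □

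For Proposition 3 we need a version of (3) that allows active projections. Let $\Phi$ be the map $(y^k,\bar y^k)\mapsto(y^{k+1},\bar y^{k+1})$ of (2), and let $K=\|F\|+2$. Recall that $C(s)$ is characterized among the points of $Z$ by

$$\langle s-C(s),\,q-C(s)\rangle\le0\quad\text{for all }q\in Z. \tag{5}$$

**Lemma 2.** *If $0<\beta\le\frac12$, then for all $x_1,x_2$,*

$$|\Phi(x_1)-\Phi(x_2)|^2\le(1+\beta^2K^2)\,|x_1-x_2|^2-\tfrac12\beta\,g(x_1-x_2)^2.$$

**Proof:** Write $x_i=(y_i,\bar y_i)$, $x_1-x_2=(z,a)$ and $C(y_1+\beta Fy_1)-C(y_2+\beta Fy_2)=z+e$. Apply (5) to each of the two projections, with the other as $q$, and add. This gives $\langle z+e,\,e-\beta Fz\rangle\le0$, that is,

$$\langle z,e\rangle\le\beta\langle Fz,e\rangle-\|e\|^2.$$

We have $\Phi(x_1)-\Phi(x_2)=(b+e,\bar b)$, where $b=z+\beta(a-z)$ and $\bar b=a+\beta(z-a)$. Therefore

$$\|b+e\|^2-\|b\|^2\le2\beta\langle Fz+a-z,\,e\rangle-\|e\|^2\le\beta^2\|Fz+a-z\|^2\le\beta^2K^2|x_1-x_2|^2.$$

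Moreover,

$$\|b\|^2=(1-\beta)\|z\|^2+\beta\|a\|^2-\beta(1-\beta)\|z-a\|^2\le|x_1-x_2|^2-\tfrac12\beta\|z-a\|^2,$$

and the same upper bound holds for $\|\bar b\|^2$. □

We also use the theorem of Hoffman (1952): *if a finite system of linear inequalities is solvable, there is a constant $\kappa$ such that the distance from any point to the solution set is at most $\kappa$ times the largest violation of an inequality at that point.*

**Proof of Proposition 3:** Let $\beta\le\frac12$. The set $Z^*$ of solutions is nonempty by the minimax theorem. By (1) and skew-symmetry, it consists of the points $p\in Z$ with $\langle Fp,q\rangle\le0$ for every vertex $q$ of $Z$. Let $\kappa$ be a Hoffman constant for this system, including the constraints that define $Z$. For $x=(y,\bar y)$ put

$$D(x)=\min_{y^*\in Z^*}|x-(y^*,y^*)|,\qquad h(x)=\frac{\Phi(x)-x}{\beta},\qquad J(x)=D(x)^2+|h(x)|^2.$$

We first bound $D$ by the velocity $h=h(x)$. Let $p=C(y+\beta Fy)$ and $u=(p-y)/\beta$. Then $h=(u+\bar y-y,\;y-\bar y)$, so $\|u\|\le2|h|$. For $q\in Z$, (5) gives $\langle Fy,q-p\rangle\le\langle u,q-p\rangle$. As $Z$ has diameter at most 2,

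$$\langle Fp,q\rangle=\langle Fp,q-p\rangle\le\langle u+\beta Fu,\,q-p\rangle\le4K|h|.$$

Hence $p$ is within $4\kappa K|h|$ of $Z^*$. Also $\|y-p\|\le|h|$ and $\|\bar y-y\|\le|h|$. It follows that $D(x)\le\lambda|h|$, where $\lambda=4\kappa K+2$ does not depend on $\beta$.

Now apply Lemma 2 twice. First apply it to $x$ and a nearest pair $(y^*,y^*)$, which is a fixed point of $\Phi$ by (1) and (5). Then apply it to $\Phi(x)$ and $x$, and divide by $\beta^2$. As in (4), we have $g(x)^2+g(h)^2\ge\frac12|h|^2$. Adding the two inequalities gives

$$J(\Phi(x))\le(1+\beta^2K^2)J(x)-\tfrac14\beta|h|^2\le\Big(1+\beta^2K^2-\frac{\beta}{4(1+\lambda^2)}\Big)J(x).$$

The last factor is less than 1 when $\beta\le1/(8K^2(1+\lambda^2))$. The step lengths $\beta|h|$ then decay exponentially, so the iterates converge exponentially. Since $D$ is continuous and tends to zero along them, the limit is $(y^*,y^*)$ for some $y^*\in Z^*$. □
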